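# Max Pooling as a Balloon Force: A Continuum Limit of PottsMGNet with Its Grid Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** PottsMGNet, due to Tai, Liu and Chan, interprets an encoder-decoder network as a multigrid splitting scheme for a controlled Potts flow. Its convergence analysis leaves out pooling and upsampling. We ask which equation the scheme solves when they are included. We consider exact implicit steps, a length kernel whose width is fixed in pixels, and controls that cancel the pointwise part of the length penalty and are otherwise bounded and Lipschitz. Under explicit scaling conditions, we prove an error estimate whose constant is independent of the network width and of the number $m$ of pooling steps. With average pooling, the scheme approximates the Potts flow. With max pooling, an additional Hamilton–Jacobi term $\gamma|\nabla u|_1$ appears and inflates the foreground. We compute $\gamma$ by an exact recursion over the grid levels. The skip weight $1/2$ is critical: for this weight and a fixed amount of smoothing per cycle, the inflation is $\frac14(m+\ln m)+O(1)$ pixels per cycle. We also prove that max pooling moves a straight edge when all controls vanish, provided the time step is small and the two phases are weakly separated.

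## 1 Introduction

Encoder-decoder networks such as UNet [17] process an image at several resolutions. Tai, Liu and Chan [1] derived such an architecture, PottsMGNet, from a controlled gradient flow of the two-phase Potts model. In their derivation, layers are sequential splittings, channels are parallel splittings, and skip pathways are relaxations with weight $1/2$. The construction has since been applied to UNet itself [2] and to general variational models [3].

The link between the network and the flow is a first-order convergence theorem for linear operators [1, Appendix D]. All substeps in that theorem act on the same grid. The network, however, pools the solution itself. Its V-cycle therefore differs from the identity even at time step zero, and this difference can accumulate over many cycles. This raises a question: *which equation does the network solve when its grid transfers are taken into account?*

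The answer depends on the pooling. Max pooling, which is used in the experiments of [1], spreads large values within a coarse cell but never beyond it. The length penalty crosses cell boundaries but favors neither phase. Together they make the foreground advance, as the balloon force of an active contour model does [10]. Our contributions are the following.

- We bound the error of the nonlinear scheme with its grid transfers, uniformly in width and number of levels (Theorem 3.2). The main hypotheses are that the controls cancel the pointwise part of the length penalty, that the remaining controls are bounded and Lipschitz, and that the smoothing per cycle, the length weight and the balloon speed stay bounded. The limit contains a balloon force for max pooling and none for average pooling.
- For skip weight $1/2$, we express the balloon speed through one function that is independent of the length kernel, with an error uniform in depth (Theorem 4.1). The speed is at least a constant times the length weight times the number of pooling steps. Reducing the time step does not remove it.
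- For fixed smoothing, we show that the advance per cycle is bounded, linear or exponential in the number of levels when the coarse branch has weight less than, equal to or greater than $1/2$ (Theorem 4.2).
- We treat the original penalty with zero controls, just beyond the phase separation threshold and for small time steps. Max pooling then moves an edge that the Potts flow leaves in place (Theorem 5.1).

The closest convergence results we know are those of [1] and of Chen, He and Tai [4]. The latter allow nonlinear activations, but work at one resolution with layers close to the identity. Multigrid interpretations of networks appear in [5, 6], and average pooling is related to Haar wavelets in [7]. It is well known that a *sliding* maximum generates a dilation equation [8], and this has been used to design network layers [9]. Pooling over fixed cells is idempotent, so here the speed has to be found by homogenization, in the spirit of [11]. Our square-root error resembles the classical one for monotone schemes [12], but the network need not be monotone and its period may grow without bound. The proofs use dynamic programming [13], the classical rotation number argument, and linear fractional distributions [14]. A related use of an invariant family of distributions appears in [15].

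Section 2 describes the scheme. Sections 3 and 4 give its limit and the balloon speed. Section 5 treats zero controls, and Section 6 concludes. The proofs are in the appendices.

**Notation.** Bold letters denote vectors. Pixel $\mathbf x\in\mathbb Z^2$ lies at $h\mathbf x\in\mathbb R^2$, and functions on $\mathbb R^2$ are sampled there when compared with grid functions. We write $\|\cdot\|$ for the supremum norm and $\ell(u)=\ln\frac u{1-u}$. Constants $C$, and those in $O(\cdot)$ and $\asymp$, depend only on the parameters $\Lambda,T,q,G$ below unless stated otherwise.

## 2 The Potts control problem and its V-cycle

### 2.1 The control problem

The flow in [1] is

$$
u_t=-\varepsilon\ell(u)-\eta G*(1-2u)+W*u+d,\qquad u(\cdot,0)=u_0, \tag{1}
$$

with controls $W,d$ and foreground $\{u>1/2\}$. We work on the whole plane, which includes periodic images. Kernels are stencils on $\mathbb Z^2$. They act on functions on $\mathbb R^2$ by $(A*u)(\mathbf y)=\sum_{\mathbf z}A(\mathbf z)u(\mathbf y-h\mathbf z)$.

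Throughout, $G$ is a fixed probability distribution on $\mathbb Z^2$ with the symmetries of the square, a finite exponential moment, and $G(1,0)>0$. A normalized sampled Gaussian is an example. Since $G$ has width of order $h$, the weight of the boundary length in the Potts energy is of order $\eta h$.

The length term can be written as

$$
-\eta G*(1-2u)=2\eta(G*u-u)+\eta(2u-1).
$$

The pointwise part $\eta(2u-1)$ comes from the energy $\eta\int u(1-u)$, which vanishes on binary labels. In Sections 3 and 4 we choose controls that cancel this part, and reuse $W,d$ for the remaining controls. Then (1) becomes

$$
u_t=2\eta(G*u-u)+F(t,u),\qquad F(t,u)=W(t)*u+d(\cdot,t)-\varepsilon\ell(u). \tag{2}
$$

### 2.2 The V-cycle with grid transfers

Number the levels by $j=0,\dots,m$, where $m\ge1$. Set

$$
I_j(x)=2^j\lfloor x/2^j\rfloor+\{0,\dots,2^j-1\},\qquad Q_j(\mathbf x)=I_j(x_1)\times I_j(x_2).
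$$

Let $M_jU(\mathbf x)$ be the maximum of $U$ over $Q_j(\mathbf x)$ for max pooling, and its mean for average pooling. Functions on level $j$ are constant on these cells. Piecewise constant upsampling is then an inclusion of function spaces.

A *state* is a list $\mathsf v=(v;v_1,\dots,v_c)$ of grid functions. At time $t^n=n\Delta t$, a *layer* on level $j$ maps it to $(v';v'_1,\dots,v'_{c'})$, where

$$
v'_k+\Delta t\,\varepsilon_0\ell(v'_k)=v+\Delta t\Big(\sum_sA_{k,s}(t^n)*v_s+b_k(t^n)\Big),\qquad v'=\frac1{c'}\sum_kv'_k. \tag{3}
$$

Its kernels are supported in $2^j\mathbb Z^2$, and its biases are sampled at one corner of each cell.

Fix $q\in(0,1)$ and put $\theta=2\eta\Delta t$. Starting from $U^0=u_0$, each cycle has three parts.

1. **Left branch.** Apply the layers of level $0$ to $(U^n;U^n)$ to get $\mathsf v^0$. For $j\ge1$, apply those of level $j$ to $M_j\mathsf v^{j-1}$ to get $\mathsf v^j$. Pooling acts on each component.
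2. **Right branch.** Set $\bar{\mathsf u}^m=\mathsf v^m$. For $j=m-1,\dots,0$, apply further layers on level $j$ to $\bar{\mathsf u}^{j+1}$ to get $\mathsf u^j$, with as many channels as $\mathsf v^j$. Set $\bar{\mathsf u}^j=(1-q)\mathsf v^j+q\mathsf u^j$.
3. **Final layer.** Solve

$$
U^{n+1}+\theta(U^{n+1}-G*U^{n+1})+\Delta t\,\varepsilon_0\ell(U^{n+1})
=\bar u^0+\Delta t\Big(\sum_sA^*_s(t^n)*\bar u^0_s+b^*(t^n)\Big). \tag{4}
$$

Give a layer on level $j$ the weight $\pi=q^j$ in the left branch and $\pi=q^{j+1}$ in the right branch. The final layer has $\pi=c'=1$. The coefficients of (2) are the sums over all layers

$$
W=\sum\frac\pi{c'}\sum_{k,s}A_{k,s},\qquad d=\sum\frac\pi{c'}\sum_kb_k,\qquad \varepsilon=\varepsilon_0\sum\pi. \tag{5}
$$

For $q=1/2$, this is Algorithm 2 of [1] with the nonlinear terms and transfers of its Section 5. We have absorbed the step size factors into the kernels and biases. The cancelling control is treated implicitly, together with the length term. All implicit equations are solved exactly.

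## 3 The continuum limit

The linear part of (4) is inverted by the probability kernel

$$
K=\sum_{i\ge0}\frac{\theta^i}{(1+\theta)^{i+1}}G^{*i}. \tag{6}
$$

Let $\xi$ be the first coordinate of a random vector with law $K$. Let $\nu$ have law $\mathbb P(\nu=i)=q(1-q)^{i-1}$ for $i\ge1$. Define

$$
Z_0=\xi,\qquad Z_{j+1}=\Big\lceil\frac12\sum_{i=1}^{\nu}Z_j^{(i)}\Big\rceil,\qquad \sigma_m=(2q)^m\,\mathbb EZ_m, \tag{7}
$$

where $\nu$ and the copies $Z_j^{(i)}$ of $Z_j$ are independent. The number $\sigma_m$ will be the advance in pixels per cycle. Set

$$
\gamma=\frac{h\sigma_m}{\Delta t}\quad\text{for max pooling},\qquad \gamma=0\quad\text{for average pooling}.
$$

The limit equation is

$$
u_t=\gamma\big(|\partial_1u|+|\partial_2u|\big)+F(t,u),\qquad u(\cdot,0)=u_0. \tag{8}
$$

We understand (8) through the usual control formula for viscosity solutions. With $g(\cdot,t)=F(t,u(\cdot,t))$, it reads

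$$
u(\mathbf y,t)=\max_{\mathbf p(0)=\mathbf y,\ |\dot{\mathbf p}|_\infty\le\gamma}
\Big\{u_0(\mathbf p(t))+\int_0^tg(\mathbf p(s),t-s)\,ds\Big\}. \tag{9}
$$

Existence and uniqueness are shown in Lemma B.1.

**Assumption 3.1.** For some $\Lambda\ge2$ the following hold.

(i) Each branch has between $1$ and $\Lambda$ layers on each of its levels, and $\Lambda^{-1}\le\varepsilon_0\le\Lambda$. The widths are arbitrary.

(ii) For each layer and each $k$, the row $(A_{k,s}(t))_s$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $t$, in the norm $\sum_s\|\cdot\|_{\ell^1}$. Each bias is bounded by $\Lambda$ and is $\Lambda$-Lipschitz on $\mathbb R^2\times[0,T]$.

(iii) The function $u_0$ is $\Lambda$-Lipschitz with values in $[\Lambda^{-1},1-\Lambda^{-1}]$.

(iv) We have $h,\Delta t\le1$, $\ 0<\theta\le\Lambda$, and $\gamma+\eta h\le\Lambda$.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $u$ solve (8). For either pooling and every integer $0\le r\le m$,*

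$$
\max_{t^n\le T}\|U^n-u(\cdot,t^n)\|\le C\mathcal E,\qquad
\mathcal E=\Delta t+\sqrt{2^rh}+\frac h{\Delta t}\Sigma_r,\qquad
\Sigma_r=\sum_{j=r+1}^m(2q)^j .
$$

Taking $r=m$ gives the error $O(\Delta t+\sqrt{2^mh})$, where $2^mh$ is the size of a coarsest cell. Smaller values of $r$ are useful when that cell does not shrink.

**Corollary 3.3.** *Let Assumption 3.1 hold, let $u^P$ solve the Potts flow (2), and suppose that $u_0$ is not constant. There is $c_0>0$, depending only on $u_0,\Lambda,T,q,G$, such that*

$$
c_0\gamma-C\mathcal E\le\max_{t^n\le T}\|U^n-u^P(\cdot,t^n)\|\le C(\gamma+\mathcal E).
$$

Thus, for fixed $u_0$ and $\mathcal E\to0$, the distance from the network to the Potts flow tends to zero exactly when $\gamma\to0$.

## 4 The speed of the balloon force

The two theorems of this section require only the standing conditions on $G$ and $0<\theta\le\Lambda$.

### 4.1 Equal skip weights

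Let $\chi(w)=w^2/(2w-1)$. There is a unique function $\Psi:[0,\infty)\to[1,\infty)$, bounded on $[0,1]$, that satisfies

$$
\Psi(2a)=\chi\Big(\frac{1+2a}{1+a}\Psi(a)\Big). \tag{10}
$$

This is proved in Appendix B.3. Set $\Phi(a)=a\Psi(a)/(1+a)$ and $\mu=\mathbb P(\xi>0)$.

**Theorem 4.1.** *Let $q=1/2$. For all $m\ge1$ and $0<\theta\le\Lambda$,*

$$
|\sigma_m-\Phi(2^m\mu)|\le C\mu .
$$

*Moreover, $\Phi(a)\sim a$ as $a\to0$, and*

$$
\Phi(a)=\tfrac14(\log_2a+\ln\ln a)+O(1)\qquad(a\to\infty).
$$

*Consequently, for max pooling,*

$$
\gamma\asymp\frac h{\Delta t}\ln(1+2^m\eta\Delta t),\qquad C^{-1}m\,\eta h\le\gamma\le C\,2^m\eta h. \tag{11}
$$

Two scalings illustrate the results for $q=1/2$ and max pooling. In both we keep Assumption 3.1(i)–(iii).

*Fixed depth.* Fix $m$, the length weight $\eta h$, and the ratio $\Delta t/h$. Then $\gamma$ is a positive constant, and the network solves (8) with error $O(\sqrt h)$. By (11), $\gamma$ stays bounded away from zero for all smaller time steps.

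*Full depth.* Let $h=2^{-m}$, fix $\theta$ and $\gamma_0>0$, and take $\Delta t=mh/(4\gamma_0)$. The length weight $\eta h$ tends to zero, yet $\gamma\to\gamma_0$ for every admissible $G$ and $\theta$. Choosing $r=m-\lceil2\log_2m\rceil$ gives the error $O(m^{-1}\ln m)$.

### 4.2 General skip weights

**Theorem 4.2.** *Fix $G$ and $\theta>0$, and let $m\to\infty$.*

*(i) If $q<1/2$, then $\sigma_m$ has a finite positive limit.*

*(ii) If $q=1/2$, then $\sigma_m=\frac14(m+\ln m)+O(1)$, with a constant that may depend on $\theta$.*

*(iii) If $q>1/2$, then $\sigma_m\sim\dfrac{q^2}{2q-1}(2q)^m$.*

**Remark 4.3.** The critical weight has a simple interpretation. A signal reaches level $j$ with weight $q^j$ and can then move about $2^j$ pixels. For $q=1/2$, all levels make comparable contributions, as in the St. Petersburg game [16].

## 5 The network without controls

We now return to (1) with $W=d=0$ and make no cancellation. All kernels and biases in the layers vanish, and (4) is replaced by the original final step of [1]:

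$$
U^{n+1}+\Delta t\,\varepsilon_0\ell(U^{n+1})=\bar u^0-\eta\Delta t\,G*(1-2U^{n+1}). \tag{12}
$$

The flow has two stable constant phases when $\eta/\varepsilon>2$.

**Theorem 5.1.** *There are $\zeta,b>0$, depending only on $G$ and $q$, with the following property. Fix an architecture and $\eta,\varepsilon$ with $2<\eta/\varepsilon<2+\zeta$. For all sufficiently small $\Delta t$, the scheme has constant steady states $u_+>1/2$ and $u_-=1-u_+$. Start from $u_+$ on $\{x_1\ge0\}$ and $u_-$ on $\{x_1<0\}$. With max pooling,*

$$
u_+-e^{-bx_1-2\zeta\eta t^n}\le U^n(\mathbf x)\le u_+\qquad\text{for all }n,\mathbf x .
$$

*With average pooling, and for the flow (1) on the pixel grid, the solution remains at most $1/2$ on $\{x_1<0\}$ and at least $1/2$ on $\{x_1\ge0\}$.*

In this range, max pooling makes the foreground invade the plane at a physical speed of at least $2\zeta\eta h/b$.

## 6 Conclusion

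Under Assumption 3.1, the interpretation of PottsMGNet as a solver for the Potts flow extends to average pooling. For max pooling, the model needs an additional balloon force, whose speed is determined by the depth, the skip weight and the length penalty. These results concern the splitting scheme with small time steps and exact implicit solves. They do not cover the batch normalization or truncated fixed point iterations in the trained networks of [1]. We have also not determined the full range of $\eta/\varepsilon$ for which the edge in Section 5 moves.

## Appendix A. A random walk for the V-cycle

The variable $\xi$ is symmetric and satisfies

$$
\theta/C\le\mathbb P(\xi=1)\le\mu\le C\theta,\qquad \mathbb E[e^{|\xi|/C};\,\xi\ne0]\le C\theta. \tag{13}
$$

The lower bound comes from the term $i=1$ of (6). For the upper bounds, choose $s>0$ with $\sum_{\mathbf z}G(\mathbf z)e^{s|z_1|}<1+1/\Lambda$ and sum the geometric series over $i\ge1$.

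Put $w_j=(1-q)q^j$ for $j<m$ and $w_m=q^m$. Take independent variables $\boldsymbol\xi_k$ with law $K$ and $L_k$ with law $(w_j)$. Thus $\mathbb P(L_k\ge j)=q^j$ for $j\le m$. Write $\xi_k$ for the first coordinate of $\boldsymbol\xi_k$.

For max pooling, let $R_k(x)$ be the largest element of $I_{L_k}(x+\xi_k)$. For average pooling, let it be the element at a uniformly chosen offset from the left end, using the same offset for all $x$. Set $R_{k,l}=R_l\circ\dots\circ R_{k+1}$, and let $\mathcal F_k$ contain the randomness up to step $k$. These maps are nondecreasing and commute with translation by $2^m$. Hence

$$
\big|(R_{k,l}(x)-x)-(R_{k,l}(x')-x')\big|\le2^m\qquad\text{for all }x,x'. \tag{14}
$$

**Lemma A.1.** *For max pooling, $|\mathbb E[R_{0,n}(x)-x]-\sigma_mn|\le2^m$ for all $x,n$.*

*Proof.* Start at $-1$. Divide time into $j$-blocks, each ending at the next step with $L_k\ge j$. Every such block starts at a position congruent to $-1$ modulo $2^j$. We claim that its displacement, with its last level truncated to $j$, does not depend on that position and has the law of $2^jZ_j$.

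The first assertion holds because all maps in the truncated block commute with translation by $2^j$. The second is clear for $j=0$. For $j<m$, a step with $L_k\ge j$ has $L_k\ge j+1$ with probability $q$, independently of the variables $(\xi_i,\min(L_i,j))_i$. A $(j+1)$-block therefore consists of $\nu$ independent $j$-blocks followed by rounding on level $j+1$. This rounding sends $-1+2^jz$ to $-1+2^{j+1}\lceil z/2\rceil$, which proves the claim.

An $m$-block has mean duration $q^{-m}$. The renewal-reward theorem gives $R_{0,n}(-1)/n\to\sigma_m$ almost surely. The convergence also holds in $L^1$, since the increments are bounded in $L^2$.

Let $a_n^+$ and $a_n^-$ be the maximum and minimum over $x$ of the expected displacement in $n$ steps. The first sequence is subadditive and the second is superadditive. By (14) they differ by at most $2^m$, so both have slope $\sigma_m$. It follows that $a_n^-\le\sigma_mn\le a_n^+$. ∎

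**Lemma A.2.** *Let $0\le r\le m$ and $N\ge0$. Then $0\le\sigma_m-\sigma_r\le2\Sigma_r$. For max pooling, the variable*

$$
\Xi=\max_{0\le k\le l\le N}\ \sup_x|R_{k,l}(x)-x-\sigma_m(l-k)|
$$

*satisfies*

$$
\mathbb E\Xi\le C\big(2^r+\sqrt{2^r\sigma_mN}+\sqrt{\theta N}+N\Sigma_r\big). \tag{15}
$$

*For average pooling and $n\le N$,*

$$
\mathbb E|R_{0,n}(x)-x|\le C\big(2^r+\sqrt{2^r\theta N}+N\Sigma_r\big). \tag{16}
$$

*Proof.* First let $r=m$, and write $P=2^m$ and $\sigma=\sigma_m$.

*Max pooling.* Write $R_{0,k}(0)=S_k+B_k$, where $S_k=\sum_{i\le k}\xi_i$. The increments $\Delta B_k$ lie in $[0,P]$, so $\sigma\ge0$. By Lemma A.1,

$$
|\mathbb E[B_l-B_k\mid\mathcal F_k]-\sigma(l-k)|\le P.
$$

We use the standard identity

$$
(B_N-B_0)^2=\sum_{k=1}^N\Delta B_k\big(\Delta B_k+2(B_N-B_k)\big). \tag{17}
$$

Conditioning its $k$th term on $\mathcal F_k$ gives

$$
\mathbb EB_N^2\le3P\,\mathbb EB_N+2\sigma\sum_{k<N}\mathbb EB_k\le\sigma^2N^2+5P\sigma N+3P^2.
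$$

Since $\mathbb EB_N\ge\sigma N-P$, we get $\mathbb E(B_N-\sigma N)^2\le7P\sigma N+3P^2$. The martingale $\mathbb E[B_N-\sigma N\mid\mathcal F_k]$ is within $P$ of $B_k-\sigma k$. Apply Doob's inequality to this martingale and to $S_k$, using $\mathbb E\xi^2\le C\theta$. Together with (14), this proves (15).

*Average pooling.* The uniform law modulo $P$ is invariant, and the mean displacement under it is zero. By (14), the mean displacement from any point, over any number of steps, is at most $P$ in absolute value.

Start the walk $X_k$ uniformly in $\{0,\dots,P-1\}$, and set $B_k=P\lfloor X_k/P\rfloor$. Then $|\mathbb E[B_n-B_k\mid\mathcal F_k]|\le2P$. Only the step $\xi_k$ can change $B_k$. Uniformity gives $\mathbb E[\,|\Delta B_k|\mid\xi_k]=|\xi_k|$, and we also have $|\Delta B_k|\le|\xi_k|+P$. Hence (17) and (13) yield

$$
\mathbb E(B_n-B_0)^2\le n\big(\mathbb E\xi^2+5P\,\mathbb E|\xi|\big)\le CnP\theta.
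$$

Now (14) gives (16) for every starting point.

*General $r$.* Compare with the walk whose levels are $\min(L_k,r)$. For average pooling, reduce the offsets modulo $2^r$. Suppose the distance between the two walks is bounded by a multiple of $2^r$. A step with $L_k\le r$ preserves this bound, by monotonicity and periodicity. Any other step increases it by at most $2\cdot2^{L_k}$.

The two versions of $R_{k,l}$ therefore differ by at most $2\sum_{i\le N}2^{L_i}\mathbf 1_{\{L_i>r\}}$. This has mean at most $2N\Sigma_r$. For max pooling, the truncated walk is the smaller one. Letting $N\to\infty$ gives $0\le\sigma_m-\sigma_r\le2\Sigma_r$. The estimates already proved, applied at depth $r$, now give (15) and (16). ∎

## Appendix B. Proof of theorems

### B.1 Proof of Theorem 3.2

We may assume $2^rh\le1$, since otherwise the estimate is trivial. Fix $0<\delta\le1/\Lambda$ with $\ell(1-\delta)\ge2\Lambda^2$.

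**Lemma B.1.** *The scheme is uniquely solvable, and all its states take values in $[\delta,1-\delta]$. Equation (9) has a unique continuous solution with values in this interval. Both $u$ and $g$ are bounded by $C$ and are $C$-Lipschitz in space and time.*

*Proof.* The bracket in (3) is at most $2\Lambda\le\varepsilon_0\ell(1-\delta)$ in absolute value. Monotonicity of $\ell$ shows that each layer preserves the interval. Pooling and relaxation preserve it too. In (4), move $\theta G*U^{n+1}$ to the right and invert $(1+\theta)I+\Delta t\,\varepsilon_0\ell$. The resulting map preserves the interval and is a contraction with factor $\theta/(1+\theta)$.

In (9), first clip the argument of $F$ to $[\delta,1-\delta]$. Then $F$ is globally Lipschitz in the supremum norm, and Picard iteration gives a unique bounded continuous solution. We have $g\le0$ where $u\ge1-\delta$, and $g\ge0$ where $u\le\delta$.

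Along an optimal path, $s\mapsto u(\mathbf p(t-s),s)$ has derivative $g(\mathbf p(t-s),s)$. It therefore cannot exceed $1-\delta$. Constant paths give $u(\mathbf y,t)\ge u(\mathbf y,s)+\int_s^tg(\mathbf y,s')\,ds'$, so $u\ge\delta$. The clipping is thus inactive.

Comparing $u$ with its translates and applying Gronwall's inequality gives the spatial Lipschitz bound. Dynamic programming then bounds the Lipschitz constant in time by $C\gamma+\|g\|$. The bounds on $g$ follow from Assumption 3.1. ∎

Define the nonexpansive operator

$$
\mathcal PU=K*\sum_{j=0}^mw_jM_jU .
$$

**Lemma B.2.** *With $e=\|U^n-u(\cdot,t^n)\|$,*

$$
\|U^{n+1}-\mathcal PU^n-\Delta t\,g(\cdot,t^n)\|\le C\Delta t\,(e+\mathcal E).
$$

*Proof.* Set $\varphi=u(\cdot,t^n)$ and

$$
e_j=e+(j+1)\Delta t+\min(1,2^jh),\qquad \mathcal R=\sum_{j=0}^m(j+1)^2q^je_j .
$$

Call the largest distance of a component of a state from $\varphi$ its *deviation*. All outputs of a layer lie within $C\Delta t$ of the first component of its input. If a layer on level $j$ has input deviation $\alpha$, then (3) gives

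$$
v'=v+\Delta t\,f+\Delta t\,O(\alpha+e_j),\qquad
f=\frac1{c'}\sum_k\Big(\sum_sA_{k,s}*\varphi+b_k\Big)-\varepsilon_0\ell(\varphi).
$$

Here $f$ is bounded and Lipschitz. Let $f_j$ and $\tilde f_j$ be the sums of these functions over the left and right layers on level $j$.

The maps $M_j$ are nonexpansive, and $M_jM_{j-1}=M_j$. All components on level $j$ of the left branch are therefore within $C(j+1)\Delta t$ of $M_jU^n$, so their deviations are $O(e_j)$. For bounded Lipschitz $f$ we also have

$$
M_j(V+\Delta tf)=M_jV+\Delta tf+\Delta t\,O(\min(1,2^jh)).
$$

Induction gives

$$
v^j=M_jU^n+\Delta t\sum_{i\le j}f_i+\Delta t\,O\big((j+1)^2e_j\big).
$$

The deviations $\alpha_j$ of $\bar{\mathsf u}^j$ satisfy $\alpha_m\le Ce_m$ and $\alpha_j\le Ce_j+q\alpha_{j+1}$. Hence $\sum_jq^j\alpha_j\le C\mathcal R$. Unrolling the right branch and using $\sum_{j\ge i}w_j=q^i$, we obtain

$$
\bar u^0=\sum_jw_jM_jU^n+\Delta t\Big(\sum_{j\le m}q^jf_j+\sum_{j<m}q^{j+1}\tilde f_j\Big)+\Delta t\,O(\mathcal R).
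$$

Equation (4) is equivalent to

$$
U^{n+1}=K*\Big(\bar u^0+\Delta t\Big[\sum_sA_s^**\bar u_s^0+b^*-\varepsilon_0\ell(U^{n+1})\Big]\Big).
$$

Convolution with $K$ changes a Lipschitz function by $O(h)$. Thus $U^{n+1}=\varphi+O(\mathcal R)$. Substituting this into the square bracket and using (5) proves the lemma with $\mathcal R$ in place of $e+\mathcal E$.

It remains to bound $\sum_j(j+1)^2q^j\min(1,2^jh)$. The terms with $j\le r$ contribute at most $C2^rh$. Those with $j>r$ and $(j+1)^2\Delta t\le1$ contribute at most $h\Sigma_r/\Delta t$. The others contribute at most $\Delta t\sum_j(j+1)^4q^j$. Hence $\mathcal R\le C(e+\mathcal E)$. ∎

**Lemma B.3.** *Let $V^0=u_0$ and $V^{n+1}=\mathcal PV^n+\Delta t\,g(\cdot,t^n)$. Then $\|V^n-u(\cdot,t^n)\|\le C\mathcal E$ for $t^n\le T$.*

*Proof.* Take $N=\lfloor T/\Delta t\rfloor$. We have $h\sigma_mN\le\gamma T$ for max pooling, and $h\theta N\le2\eta hT$ for either pooling. After multiplication by $h$, the applicable bound (15) or (16) is therefore at most $C\mathcal E$.

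Note that $\mathcal PV(\mathbf x)=\mathbb E[(M_{L_1}V)(\mathbf x+\boldsymbol\xi_1)]$. For max pooling, dynamic programming gives

$$
V^n(\mathbf x)=\max\mathbb E\Big[u_0(h\mathbf X_n)+\Delta t\sum_{k=0}^{n-1}g(h\mathbf X_k,t^{n-1-k})\Big]. \tag{18}
$$

The maximum is over adapted sequences with $\mathbf X_0=\mathbf x$ and $\mathbf X_k\in Q_{L_k}(\mathbf X_{k-1}+\boldsymbol\xi_k)$. For average pooling, there is no maximum and $\mathbf X_k$ is uniform in this cell. In that case the lemma follows from (16), the Lipschitz bounds, and (9) with $\gamma=0$.

Consider max pooling. The reflection $x\mapsto-1-x$ preserves dyadic intervals, so Lemma A.2 applies to both coordinates and both directions. Let $\Xi^*$ be the largest of the four resulting variables. Then $h\,\mathbb E\Xi^*\le C\mathcal E$.

*Upper bound.* By monotonicity, each coordinate of any admissible sequence satisfies

$$
|X_l-X_k|\le\sigma_m|l-k|+\Xi^*.
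$$

The function $p(s)=\min_k(X_k+\sigma_m|s-k|)$ is $\sigma_m$-Lipschitz, and $|p(k)-X_k|\le\Xi^*$. Shift it so that $p(0)=X_0$. Doing this in both coordinates gives an admissible path $t\mapsto h\mathbf p(t/\Delta t)$ in (9). The bracket in (18) is therefore at most $u(h\mathbf x,t^n)+C(h\Xi^*+\Delta t)$.

*Lower bound.* Write an optimal path in (9) as $h\mathbf p(t/\Delta t)$. In each coordinate, choose $X_k$ to be the available integer closest to $\lfloor p(k)\rfloor$. This is possible because cells are products.

Suppose $X_l<\lfloor p(l)\rfloor$, and let $k<l$ be the last index with $X_k\ge\lfloor p(k)\rfloor$. All choices from step $k+1$ through step $l$ were right endpoints. Thus

$$
X_l=R_{k,l}(X_k)\ge\lfloor p(k)\rfloor+\sigma_m(l-k)-\Xi^*\ge p(l)-1-\Xi^*.
$$

The other direction is identical, so $|X_l-p(l)|\le1+\Xi^*$ for all $l$. This strategy gives $V^n(\mathbf x)\ge u(h\mathbf x,t^n)-C\mathcal E$. ∎

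Since $\mathcal P$ is nonexpansive, Lemmas B.2 and B.3 imply

$$
\|U^{n+1}-V^{n+1}\|\le(1+C\Delta t)\|U^n-V^n\|+C\Delta t\,\mathcal E.
$$

Gronwall's inequality and Lemma B.3 prove Theorem 3.2. ∎

### B.2 Proof of Corollary 3.3

Write $u^\gamma$ for the solution of (8), and $u^0$ for the solution with $\gamma=0$. The flow $u^P$ stays in $[\delta,1-\delta]$ by the maximum principle. The semigroup generated by $2\eta(G*u-u)$ convolves with a probability measure whose second moment is at most $C\eta h^2\le Ch$ for $t\le T$. Duhamel's formula, the Lipschitz bounds for $u^0$, and Gronwall's inequality give $\|u^P-u^0\|\le C\sqrt h$.

By (9) and Gronwall's inequality, $\|u^\gamma(\cdot,t)-u^0(\cdot,t)\|\le C\gamma t$. Substituting this bound back into (9) gives

$$
\|u^\gamma(\cdot,t)-u^0(\cdot,t)\|\ge\omega(\gamma t)-C\gamma t^2,
$$

where $\omega$ is the modulus of continuity of $u_0$ for the distance $|\cdot|_\infty$. Subadditivity gives $\omega(s)\ge s\,\omega(1)/2$ for $s\le1$, and $\omega(1)>0$. A small fixed $t$ therefore gives the lower bound $c_0\gamma$. Sampling in space and time costs $O(h+\Delta t)$. Theorem 3.2 completes the proof. ∎

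### B.3 Proof of Theorems 4.1 and 4.2

**Step 1: The negative part of $Z_j$.** Let $S=\sum_{i\le\nu}\xi_i$. By symmetry and (13),

$$
\mathbb EZ_1=\tfrac12\mathbb P(S\text{ is odd})\ge\theta/C.
$$

For a small fixed $s_1>0$, (13) gives $\mathbb Ee^{2s_1|S|}\le\mathbb E(1+Cs_1\theta)^\nu\le1+C\theta$. Since $|Z_1|\le|S|$, it follows that $\mathbb E[Z_1^2e^{s_1|Z_1|}]\le C\theta$. By Taylor's formula, $\mathbb Ee^{-sZ_1}\le1$ for some $s>0$ independent of $\theta$.

Since $\lceil z/2\rceil\ge z/2$, induction in (7) gives $\mathbb Ee^{-s2^{j-1}Z_j}\le1$ for all $j\ge1$. Consequently,

$$
(e^{s2^{j-1}}-1)\,\mathbb EZ_j^-\le\mathbb P(Z_j>0)\le\mu q^{-j},
$$

where the last inequality is a union bound in (7). Using (13) for $j=0$, we obtain

$$
\tau_j:=\mathbb P(Z_j<0)\le\mathbb EZ_j^-\le C\mu4^{-j}\qquad(j\ge0). \tag{19}
$$

**Step 2: Geometric comparison.** Let $\mathrm{Geo}(\beta,y)$ be the law on the nonnegative integers with

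$$
\mathbb P(Z\ge k)=\beta(1-1/y)^{k-1}\qquad(k\ge1).
$$

Its mean is $\beta y$, and its generating function $f$ satisfies

$$
\frac1{1-f(s)}=\frac1{\beta y(1-s)}+\frac{y-1}{\beta y}.
$$

Put $\bar q=1-q$. Summing $\nu$ copies replaces $1/(1-f)$ by $q/(1-f)+\bar q$. The sum therefore has law

$$
\mathrm{Geo}\Big(\frac\beta{q+\bar q\beta},\ \big(1+\bar q\beta/q\big)y\Big).
$$

The operation $\lceil\cdot/2\rceil$ keeps the first parameter and applies $\chi$ to the second.

Now consider the recursion

$$
\beta_{j+1}=\frac q{q_j}\,\frac{\beta_j}{q_j+\bar q\beta_j},\qquad
y_{j+1}=\chi\big((1+\bar q\beta_j/q_j)y_j\big),\qquad q_j=q+\bar q\tau_j. \tag{20}
$$

By (13), $\mathbb P(\xi\ge k)/\mu\le\min(1-1/C,\,Ce^{-k/C})$ for $k\ge2$. Hence $\xi$ is stochastically below $\mathrm{Geo}(\mu,y_*)$ for some $y_*\le C$. The recursion (7) preserves stochastic order. Starting (20) from $(\mu,y_*)$, with every $\tau_j$ replaced by zero, thus gives $\mathbb EZ_m^+\le\beta_my_m$.

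For a lower bound, start (20) from $(\mu,1)$ and retain the $\tau_j$. We claim that $\mathbb P(Z_j\ge k)\ge\beta_j(1-1/y_j)^{k-1}$ for $k\ge1$. This is clear for $j=0$. If it holds for $j$, then $Z_j$ dominates a variable that has exactly these positive tails, has mass $\tau_j$ at $-\infty$, and has its remaining mass at zero.

In a sum of $\nu$ such variables, the probability that no term is $-\infty$ is $q(1-\tau_j)/q_j$. On that event, the number of terms is geometric with parameter $q_j$, and the terms are independent with law $\mathrm{Geo}(\beta_j/(1-\tau_j),y_j)$. The preceding formulas give (20) and prove the claim. For this second sequence, $\mathbb EZ_m^+\ge\beta_my_m$.

**Step 3: The function $\Psi$.** On $[1,\infty)$ we have $\chi\ge1$, $\ 0\le\chi'\le1/2$, and

$$
\chi(w)=\frac w2+\frac14+\frac1{8w-4}.
$$

Replace $a$ by $a/2$ in (10). On bounded functions from $[0,1]$ to $[1,\infty)$, the equation becomes a fixed point problem for a contraction with factor $2/3$. Its solution is continuous, has $\Psi(0)=1$, and extends uniquely to $[0,\infty)$. In particular, $\Phi(a)\sim a$ as $a\to0$.

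For $a\in[1,2]$, put $\psi_k=\Psi(2^ka)$ and $v_k=\big(2-(1+2^ka)^{-1}\big)\psi_k$. Then $\psi_{k+1}\le\psi_k+1/2$, and hence

$$
\psi_{k+1}=\psi_k+\frac14+\frac1{8v_k-4}+O\big((k+1)2^{-k}\big),\qquad v_k=2\psi_k+O(1).
$$

Summation first gives $\psi_k\ge k/4-C$, and then $\psi_k=k/4+O(\ln(k+2))$. It follows that

$$
\frac1{8v_k-4}=\frac1{4(k+1)}+O\Big(\frac{\ln(k+2)}{(k+1)^2}\Big).
$$

Summing once more yields $\psi_k=\frac14(k+\ln(k+1))+O(1)$, uniformly in $a\in[1,2]$. This proves the stated expansion of $\Phi$. It also gives $\Psi(a)\le C\ln(2+a)$ and $\Phi(a)\asymp\ln(1+a)$ for all $a>0$.

**Step 4: The case $q=1/2$.** The following argument applies to both sequences of Step 2. Set $a_j=2^j\mu$ and write $\beta_j=a_j/(a_j+z_j)$. Then (20) gives

$$
z_0=1-\mu,\qquad z_{j+1}=(1+\tau_j)^2z_j+a_j(3\tau_j+\tau_j^2).
$$

Since $\mu\le1/2$, (19) implies $z_j\ge1/2$ and $|z_j-1|\le C\mu$. Therefore

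$$
\Big|\beta_j-\frac{a_j}{1+a_j}\Big|\le\frac{C\mu a_j}{(1+a_j)^2}. \tag{21}
$$

Comparing (20) with (10), we find

$$
|y_{j+1}-\Psi(a_{j+1})|\le\frac{1+\beta_j}2\,|y_j-\Psi(a_j)|
+C\mu\Big(4^{-j}+\frac{a_j}{(1+a_j)^2}\Big)\ln(2+a_j).
$$

The last terms have sum at most $C\mu$. The factors in front are at most one, and they also satisfy

$$
\frac{1+\beta_j}2\le\frac12\,\frac{1+2a_{j+1}}{1+2a_j}.
$$

Their product over $j<m$ is thus at most $2^{-m}+2\mu$. We conclude that

$$
|y_m-\Psi(a_m)|\le C(2^{-m}+\mu)=C\mu\,\frac{1+a_m}{a_m}.
$$

Combining this with (21) and $\beta_m\le2a_m/(1+a_m)$ gives $|\beta_my_m-\Phi(a_m)|\le C\mu$. Steps 1 and 2 now prove $|\sigma_m-\Phi(a_m)|\le C\mu$.

Lemma A.2 and Step 1 also give $\sigma_m\ge\sigma_1\ge\mu/C$. Hence $\sigma_m\asymp\ln(1+2^m\theta)$. Finally, $\gamma=2\eta h\sigma_m/\theta$, and

$$
m/C\le\theta^{-1}\ln(1+2^m\theta)\le2^m\qquad(0<\theta\le\Lambda).
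$$

This proves Theorem 4.1 and Theorem 4.2(ii).

**Step 5: Other weights.** If $q<1/2$, Lemma A.2 shows that $\sigma_m$ is nondecreasing and bounded by $2\sum_{j\ge1}(2q)^j$. Step 1 gives $\sigma_1>0$, which proves (i).

If $q>1/2$, both sequences in (20) have $q_j\to q$ and

$$
1/\beta_{j+1}=(q_j/q)\,(q_j/\beta_j+\bar q).
$$

Thus $\beta_j\to1$. The limiting map $y\mapsto\chi(y/q)$ is a contraction of $[1,\infty)$ with factor $1/(2q)$, and its fixed point is $q^2/(2q-1)$. Both sequences $y_j$ converge to this point. By (19), so does $\mathbb EZ_m$, which proves (iii). ∎

### B.4 Proof of Theorem 5.1

Each layer now applies the map $\mathcal A=(I+\Delta t\,\varepsilon_0\ell)^{-1}$. This map is increasing and satisfies $\mathcal A(1-v)=1-\mathcal A(v)$. Its largest slope is $\alpha=(1+4\Delta t\,\varepsilon_0)^{-1}$, attained at $1/2$. Equation (12) reads

$$
U^{n+1}=\mathcal A\big(\bar u^0+\theta G*(U^{n+1}-\tfrac12)\big).
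$$

For $\theta<1$ it is solved by an order-preserving contraction. The whole cycle therefore preserves order.

Let $n_j$ count the layers on the route that descends to level $j$ and then returns, excluding the final layer. By (5), $1+\sum_jw_jn_j=\varepsilon/\varepsilon_0$. On constants, the cycle fixes $1/2$, and its derivative there is

$$
\lambda=\frac\alpha{1-\alpha\theta}\sum_jw_j\alpha^{n_j}
=1+\theta\Big(1-\frac{2\varepsilon}\eta\Big)+o(\Delta t). \tag{22}
$$

Thus $\lambda>1$ for small $\Delta t$. Since the cycle maps the constant $1$ below $1$, it has a fixed point $u_+\in(1/2,1)$. Symmetry gives the fixed point $u_-$.

Consider max pooling, and put $D^n=u_+-U^n\ge0$. Compare each intermediate state with the state produced by the constant input $u_+$. Each layer multiplies their difference by at most $\alpha$. Max pooling acts on the difference as min pooling, denoted by $M_j^-$. Solving the final linear inequality gives

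$$
D^{n+1}\le\lambda\,\mathcal TD^n,\qquad \mathcal TD=\tilde K*\sum_j\tilde w_jM_j^-D.
$$

Here $\tilde w_j$ are the weights $w_j\alpha^{n_j}$ normalized to sum to one, and $\tilde K$ is (6) with parameter $\tilde\theta=\alpha\theta/(1-\alpha\theta)$. For small $\Delta t$, we have $1-\tilde w_0\ge q/2$ and $\theta/2\le\tilde\theta\le\min(2\theta,1)$.

Let $\phi(\mathbf x)=e^{-bx_1}$. Always $M_j^-\phi\le\phi$, and $M_j^-\phi\le e^{-b}\phi$ if $j\ge1$ and $x_1$ is even. Let $\tilde\xi$ be the first coordinate of a sample from $\tilde K$. For small $b>0$,

$$
\frac{\mathcal T\phi(\mathbf x)}{\phi(\mathbf x)}
\le\mathbb Ee^{-b\tilde\xi}-\frac q2(1-e^{-b})\min\{\mathbb P(\tilde\xi=0),\mathbb P(\tilde\xi=-1)\}
\le1+Cb^2\theta-b\theta/C.
$$

The last step uses symmetry and (13), with constants depending only on $G$ and $q$. Fix $b$, and then $\zeta>0$, so that the right side is at most $1-2\zeta\theta$.

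If $\eta/\varepsilon<2+\zeta$, then (22) gives $\lambda\le1+\zeta\theta$ for small $\Delta t$. Since $D^0\le\phi$, induction yields $D^n\le e^{-\zeta\theta n}\phi$. This is the asserted bound.

Finally, the scheme with average pooling and the flow (1) both preserve monotonicity in $x_1$. They also preserve the symmetry $U(-1-x_1)=1-U(x_1)$ of the initial profile. These two properties prove the last assertion. ∎
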